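# Locally Private Mean Estimation Can Cost More Than a Factor of the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the standard $d$-dimensional mean estimation problems, $n$ locally private users with $m$ samples each are worth about $nm\epsilon^2/d$ unprotected samples. We show that this rule does not extend to all bounded data domains and all norms. We construct a problem in which the empirical mean of $O(\log d)$ samples is accurate, while every locally private protocol, even a fully interactive one, needs $\Omega(d^{20/19}/\epsilon^2)$ single-sample users. The separation extends to several samples per user and to learning with linear losses. Its source is the non-rigidity of Hadamard matrices. Conversely, for every domain and every norm, local privacy costs at most a factor of $\tilde O(d^{3/2}/\epsilon^2)$ in sample size.**

## I. Introduction

In the local model of differential privacy, users randomize their messages before an untrusted server sees them. Under *user-level* privacy, the randomization must protect all $m$ samples that a user holds. The basic statistical question is how many unprotected samples $n$ such users are worth.

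The known answers follow one pattern. Duchi, Jordan and Wainwright [2] found that local privacy turns a sample size of $n$ into $n\epsilon^2/d$. This holds for the Euclidean ball in $\ell_2$, the cube in $\ell_\infty$, and the simplex in $\ell_1$. Girgis, Data and Diggavi [1] give a user-level bound of the same form, with squared Euclidean error about $d/(nm\epsilon^2)$. One would therefore expect that bounded mean estimation never costs more than a factor of about $d/\epsilon^2$. We call this statement the *dimension rule*. For a general norm, the only guarantee we know of comes from John's theorem and loses a factor of about $d^2/\epsilon^2$.

**Our contributions:** We disprove the dimension rule by a polynomial factor: the cost can be $\tilde\Omega(d^{20/19}/\epsilon^2)$ (Theorem 1). The example has bounded data and allows every distribution on its domain. We then prove that the cost is $\tilde O(d^{3/2}/\epsilon^2)$ for every domain, norm and accuracy (Theorem 2). Hence the worst-case exponent of $d$ is neither $1$ nor $2$. Theorem 3 gives the same separation for convex learning.

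We do not determine the exact exponent. The counterexample is asymptotic, and the general estimator is not computationally efficient.

**Related work:** Lower bounds with the factor $d$ hold for interactive protocols [3], and user-level rates for specific problems appear in [4]–[6]. Enclosing ellipsoids are a standard tool for general geometries [7], [8]. Edmonds, Nikolov and Ullman [9] characterize non-interactive local query release up to a factor logarithmic in the number of queries. A norm can require $e^{\Theta(d)}$ queries, so our question lies inside that gap. The statistical-query lower bounds of [10] for Schatten norms do not contradict the dimension rule (see Remark 3).

Alman and Williams [11] proved that Walsh–Hadamard matrices are not rigid, and Malykhin [12] showed that they have low-rank approximations in $L_p$ for $p<2$. Lemma 1 is a version of Malykhin's result with an explicit exponent. The hardness of parities in the local model is due to [13]. Lemma 2 combines an orthogonality argument as in [14] with the product structure of transcripts used in [15], [16].

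Our upper bound borrows the splitting of data into a net point and a residual from [17], and iterated clipping from [18]. It also uses minimum-distance selection [19] and Maurey's sampling argument.

**Paper organization:** Section II defines the problem. Section III presents the counterexample and the general estimator, and Section IV treats learning. The main proofs are in Section V, and the lemmas are proved in the appendices.

## II. Preliminaries and Problem Formulation

A *problem* consists of a norm $\|\cdot\|$ on $\mathbb R^d$ and a compact set $\mathcal X\subset\mathbb R^d$. Each of $n$ users holds $m$ samples. All samples are drawn independently from an unknown distribution $P$ on $\mathcal X$, whose mean is $\mu_P$.

We write $\|\cdot\|_*$ for the dual norm and $|\cdot|$ for the Euclidean norm. The $\sigma_j$ are independent uniform signs, and $g$ is a standard Gaussian vector. Logarithms are natural, and $C,c$ denote positive absolute constants that may change between occurrences.

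**Definition 1** (User-level local privacy)**.** A *local protocol* produces a public transcript of finitely many messages. The transcript so far determines who speaks next. The law of the next message depends only on that transcript and on the speaker's dataset. Users may speak repeatedly.

The protocol is *$\epsilon$-private* if, for any two inputs that differ in one user's dataset and any $a>1$, the order-$a$ Rényi divergence between the transcript laws is at most $a\epsilon^2/2$. We assume $0<\epsilon\le1$.

**Remark 1** (Other privacy notions)**.** This is $\epsilon^2/2$-zero-concentrated privacy, and the following facts are from [20]. It is implied by pure $\epsilon$-differential privacy, so our lower bounds cover that notion. It implies $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta)},\delta)$-differential privacy. Adding $(2R/\epsilon)g$ to a vector confined to a Euclidean ball of radius $R$ is $\epsilon$-private. Under adaptive composition, the values of $\epsilon^2$ add.

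**Definition 2** (Risks)**.** The private minimax risk is
$$\mathcal R(n,m,\epsilon)=\inf\ \sup_P\ \mathbb E\|\hat\mu-\mu_P\|,$$
where the infimum is over $\epsilon$-private protocols and estimators based on the transcript. We write $\mathcal R_0(k)$ for the minimax risk given $k$ unprotected samples.

**Definition 3** (Exponent of local privacy)**.** Let $\kappa^*$ be the infimum of all $\kappa$ for which there is a constant $C_\kappa$ such that every problem of dimension at most $d$ satisfies
$$\mathcal R(n,1,\epsilon)\le C_\kappa\mathcal R_0(k)\qquad\text{whenever } n\epsilon^2\ge C_\kappa d^{\kappa}k.$$

The dimension rule asserts that $\kappa^*=1$.

## III. Private Mean Estimation

### A. The Dimension Rule Fails

**Theorem 1.** *For every sufficiently large $d$, there is a problem of dimension at most $d$, whose domain $\mathcal X$ is a finite set of vectors of norm at most $2$, with the following properties.*

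*(i) For every $P$ and $k$, the empirical mean of $k$ samples has expected error at most*
$$C\sqrt{\frac{\log d}{k}}+d^{-c}.$$

*(ii) For all $n$, $m$ and $\epsilon$,*
$$\mathcal R(n,m,\epsilon)\ \ge\ c\min\left\{\frac1{\sqrt m},\ \sqrt{\frac{d^{20/19}}{nm\epsilon^2}}\right\}-d^{-c}. \tag{1}$$

Consider an accuracy $\alpha$ with $2d^{-c}\le\alpha\le c/(3\sqrt m)$. Without privacy, $O(\log d/\alpha^2)$ samples suffice. With privacy, the number of samples must be $nm=\Omega(d^{20/19}/(\alpha^2\epsilon^2))$.

The construction starts from the following lemma, proved in Appendix A.

**Lemma 1.** *Let $b$ be odd and let $q=2^{b-1}$. There are $q\times q$ matrices $Z$ and $A$, with rows and columns indexed by a set $W$, such that:*

- *$Z$ has entries $\pm1$ and orthogonal rows;*
- *$A$ has rank $r\le2^{0.9b}$;*
- *for every $u\in W$,*
$$\frac1q\sum_{w\in W}|A(w,u)-Z(w,u)|\le\tau:=300\,e^{-10^{-5}b}. \tag{2}$$

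Take a rank factorization $A(w,u)=\langle\beta(w),a(u)\rangle$ in $\mathbb R^r$. Our space is $(\mathbb R^r)^q$, whose elements we write as $x=(x_1,\dots,x_q)$. The domain $\mathcal X$ consists of the vectors
$$x(u,z)=\big(z_1a(u),\dots,z_qa(u)\big),\qquad u\in W,\ z\in\{\pm1\}^q.$$

Let $\Theta$ be the set of real matrices $\theta$, indexed by $[q]\times W$, in which every row and every column has $\ell_1$-norm at most $1$. Define
$$\theta[x]=\frac1q\sum_{l,w}\theta(l,w)\langle\beta(w),x_l\rangle,\qquad\|x\|=\max_{\theta\in\Theta}\theta[x]. \tag{3}$$
This is a norm because the vectors $\beta(w)$ span $\mathbb R^r$.

A sample can be read as an example $u$ with $q$ labels, each of which may be correlated with an unknown row of $Z$. Finding one such row locally takes about $q$ users, and finding all of them takes about $q^2$. Features built from $Z$ itself would have dimension $q^2$, in agreement with the dimension rule.

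Replacing $Z$ by $A$ reduces the dimension to $qr$, at the price of a few very large entries. The column constraint in $\Theta$ forces every functional to average over those entries, so only the error (2) matters.

**Remark 2** (Dependence on rigidity)**.** If Lemma 1 holds with rank $q^{\lambda}$ and polynomially small $\tau$, the same proof gives $\kappa^*\ge2/(1+\lambda)$.

### B. A Bound for Every Domain and Every Norm

Put
$$\Lambda=\log(enm),\qquad N=n\epsilon^2\max\{1,m/\Lambda\}.$$

**Theorem 2.** *Consider any problem of dimension $d$, and any integer $k\ge1$. Suppose that $n\epsilon^2\ge C(d+\Lambda)\log m$ and*
$$N\ \ge\ C\,d\log(2d)\,\min\{k\sqrt d,\ k+d\}. \tag{4}$$
*Then Algorithm 2 is $\epsilon$-private and has expected error at most $C\,\mathcal R_0(k)$ for every $P$.*

For $m=1$, the first condition is void and the protocol is non-interactive.

**Corollary 1.** $20/19\le\kappa^*\le3/2$.

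*Proof.* The upper bound is Theorem 2 with $m=1$. For the lower bound, apply Theorem 1 with $m=\epsilon=1$, $n=\lfloor d^{20/19}\rfloor$ and $k=\lceil\log^2d\rceil$. The private risk stays bounded away from zero, while $\mathcal R_0(k)\to0$. ∎

To describe the estimator, we first normalize the problem. The case of a single point is trivial. Otherwise, translate $\mathcal X$ so that it contains $0$, and restrict to its span. Let $K=\operatorname{conv}(\mathcal X\cup-\mathcal X)$, and define
$$\rho_j=\max_{x_1,\dots,x_j\in K}\ \mathbb E\Big\|\frac1j\sum_{i=1}^j\sigma_ix_i\Big\|.$$
Rescale the norm so that $\rho_k=1$.

By the $\ell$-position theorem of Figiel, Tomczak-Jaegermann and Pisier (see [21]), every norm on $\mathbb R^d$ admits linear coordinates in which
$$\mathbb E\|g\|=1,\qquad\mathbb E\|g\|_*\le Cd\log(2d). \tag{5}$$
We work in these coordinates.

The data are accessed only through Algorithm 1. As in [1], it locates the users' averages and then adds noise proportional to their spread.

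**Algorithm 1** $\mathsf{NoisyMean}(\Psi)$

1. **Input:** a map $\Psi$ from $\mathcal X$ into a Euclidean unit ball of dimension at most $2d$.
2. Let $J\ge0$ be the least integer with $2^{-J}\le24\sqrt{\Lambda/m}$. Set $c_0=0$.
3. User $i$ computes the average $y_i$ of $\Psi$ over its samples.
4. **For** $j=0,\dots,J$:
   - Set $\epsilon_j=\epsilon/\sqrt{2J}$ if $j<J$, and $\epsilon_J=\epsilon/\sqrt2$.
   - Each user projects $y_i$ onto the Euclidean ball of radius $2^{-j}$ about $c_j$, adds an independent copy of $2^{1-j}g/\epsilon_j$, and sends the result.
   - The server announces the average $c_{j+1}$ of the messages.
5. **Return** $c_{J+1}$.

The noise in the last average has standard deviation
$$\nu=\frac{2^{1-J}\sqrt2}{\epsilon\sqrt n}\le\frac{68}{\sqrt N} \tag{6}$$
in each coordinate.

The server also uses a selection rule. Given a finite list $\mathcal L$ and a norm $\|\cdot\|'$, fix for each pair $\ell,\ell'\in\mathcal L$ a functional $\phi$ of dual norm at most $1$ with $\langle\phi,\ell-\ell'\rangle=\|\ell-\ell'\|'$. Let $\Phi$ be the set of these functionals, and put
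$$\mathsf{Select}(y,\mathcal L,\|\cdot\|')=\arg\min_{\ell\in\mathcal L}\ \max_{\phi\in\Phi}|\langle\phi,y-\ell\rangle|.$$

**Algorithm 2** $\mathsf{Mean}_{\rm norm}$: Private Mean Estimation in a General Norm

1. Choose $e_1,\dots,e_{2d}\in K$ to maximize $\det S$, where $S=\sum_je_je_j^\top$.
2. **If** $k\ge\sqrt d$, set $\tilde\mu=S^{1/2}\,\mathsf{NoisyMean}(x\mapsto S^{-1/2}x)$ and go to step 8.
3. Let $G$ be a maximal subset of $\mathcal X$ with pairwise Euclidean distances at least $1/\nu$. Let $\pi(x)$ be a point of $G$ nearest to $x$ in Euclidean distance.
4. Run $\mathsf{NoisyMean}$ with
$$\Psi(x)=\tfrac1{\sqrt2}\big(S^{-1/2}\pi(x),\ \nu(x-\pi(x))\big).$$
Call the output $(o,o')$, and set $y=\sqrt2S^{1/2}o$ and $y'=\sqrt2o'/\nu$.
5. Let $\mathcal E=\{\sum_jt_je_j:|t|\le(2d)^{-1/2}\}$. Let $\|\cdot\|_{\mathcal E}$ be the norm with unit ball $\{x:\|x\|\le1\}+\mathcal E$.
6. Let $\mathcal L_1$ be the set of averages of $k$ points of $G$, with repetition allowed. Set $\ell_1=\mathsf{Select}(y,\mathcal L_1,\|\cdot\|_{\mathcal E})$.
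7. Let $\mathcal L_2$ be the set of averages of $k$ points of $\{\pm8e_j\}$, with repetition allowed. Set $\ell_2=\mathsf{Select}(y-\ell_1,\mathcal L_2,\|\cdot\|)$ and $\tilde\mu=\ell_1+\ell_2+y'$.
8. **Return** a point $\hat\mu\in K$ nearest to $\tilde\mu$ in $\|\cdot\|$.

**Remark 3** (When the dimension rule holds)**.** By (4), the rule holds up to logarithms in every norm once $k\ge d$. It also holds for norms of type 2, meaning that $\mathbb E\|\sum_j g_jx_j\|\le T(\sum_j\|x_j\|^2)^{1/2}$ for all finite sequences $(x_j)$. For such norms, the noise in step 2 has expected norm at most $\nu T\sqrt{2d}\,\rho_1$, so $N\ge CT^2dk$ suffices by Lemma 3(b) below. This covers the $\ell_p$ and Schatten-$p$ norms with $p\ge2$, for which $T^2=O(\log 2d)$.

## IV. Empirical Risk Minimization

The counterexample persists when the server only needs a good model. Let $\mathcal C$ be the dual unit ball of the problem in Theorem 1. Take the linear loss $-\langle\theta,x\rangle$ for $\theta\in\mathcal C$, which is bounded by $2$ in absolute value. The population loss is $F(\theta)=-\langle\theta,\mu_P\rangle$.

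**Theorem 3.** *For every $P$ on $\mathcal X$, empirical risk minimization with $k$ samples has expected excess loss at most $C\sqrt{\log d/k}+d^{-c}$. For every $\epsilon$-private protocol with output $\hat\theta\in\mathcal C$, there is a $P$ on $\mathcal X$ such that*
$$\mathbb EF(\hat\theta)-\min_{\mathcal C}F\ \ge\ c\min\left\{\frac1{\sqrt m},\ \sqrt{\frac{d^{20/19}}{nm\epsilon^2}}\right\}-d^{-c}.$$

We prove this together with Theorem 1.

## V. Proofs of Theorems 1, 2 and 3

*Proof of Theorems 1 and 3.* Let $b$ be the largest odd integer with $2^{1.9b}\le d$. Then $qr\le d$ and $q\ge d^{10/19}/8$. For large $d$, we also have $q\ge20$ and $4\tau\le d^{-c}$.

**Replacing $A$ by $Z$.** For $\theta\in\Theta$, define
$$f_\theta(u,z)=\frac1q\sum_{l,w}\theta(l,w)\,z_l\,Z(w,u).$$
The column constraint on $\theta$ and (2) give
$$\big|\theta[x(u,z)]-f_\theta(u,z)\big|\le\frac1q\sum_w|A(w,u)-Z(w,u)|\le\tau. \tag{7}$$
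The row constraint gives $|f_\theta|\le1$. Hence $\|x(u,z)\|\le1+\tau\le2$.

**The empirical mean.** Fix points $x(u_j,z^{(j)})$ for $j\in[k]$. By (7) and the row constraint,
$$\begin{aligned}
\mathbb E\Big\|\frac1k\sum_j\sigma_jx(u_j,z^{(j)})\Big\|
&\le\tau+\frac1q\sum_l\mathbb E\max_w\Big|\frac1k\sum_j\sigma_jz^{(j)}_lZ(w,u_j)\Big|\\
&\le\tau+\sqrt{\frac{2\log(2q)}k}.
\end{aligned}$$
The last step is the maximal inequality for sub-Gaussian variables. By symmetrization, the expected error of the empirical mean is at most twice this bound. This proves Theorem 1(i).

If $\hat\theta$ maximizes $\theta[\hat\mu]$ over $\Theta$, then
$$\max_\theta\theta[\mu_P]-\hat\theta[\mu_P]\le2\|\hat\mu-\mu_P\|. \tag{8}$$
Since $\Theta$ is compact, convex and symmetric, $\mathcal C$ is exactly the set of functionals $\theta[\cdot]$. Thus (8) proves the first claim of Theorem 3. It also reduces Theorem 1(ii) to the second claim, which we now prove.

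**A prior.** We may regard the users as holding pairs $(u,z)$ and the output as an element $\hat\theta\in\Theta$. Set
$$\eta=\min\Big\{\frac1{2\sqrt m},\ \frac q{40\epsilon\sqrt{nm}}\Big\}.$$
Introduce a symbol $*$, with the conventions $Z(*,u)=0$ and $\theta(l,*)=0$.

For $v\in(W\cup\{*\})^q$, define a distribution $P_v$ as follows. The index $u$ is uniform on $W$. Given $u$, the signs $z_l$ are independent, with means $\eta Z(v_l,u)$. Orthogonality of the rows of $Z$ gives
$$\mathbb E_{P_v}f_\theta=\frac\eta q\sum_l\theta(l,v_l). \tag{9}$$

Draw the $v_l$ independently. Each equals $*$ with probability $1/2$ and is otherwise uniform on $W$. For every $w\in W$ that occurs in $v$, set $\theta(l,w)=1$ for one $l$ with $v_l=w$, and set all other entries to zero. This matrix belongs to $\Theta$, so
$$\mathbb E_v\max_\theta\mathbb E_{P_v}f_\theta\ge\eta\Big(1-\big(1-\tfrac1{2q}\big)^q\Big)\ge0.39\,\eta. \tag{10}$$

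**What the transcript reveals.** We use the following lemma, proved in Appendix B.

**Lemma 2.** *Let $Q$ be a distribution of full support on a finite set of datasets. Let $(L_j)$ be probability densities with respect to $Q$, such that the functions $L_j-1$ are orthogonal in $L_2(Q)$ and have squared norm at most $\gamma$. Let $\Pi$ and $\Pi_j$ be the transcript laws of an $\epsilon$-private protocol when the $n$ datasets are drawn independently from $Q$ and from $L_jQ$, respectively. Then*
$$\sum_j\mathrm{TV}(\Pi,\Pi_j)^2\le18\,n\gamma\epsilon^2.$$

Write $v^{l\to w}$ for $v$ with entry $l$ replaced by $w$, and $\Pi_v$ for the transcript law under $P_v$. Put
$$\delta(v,l,w)=\mathrm{TV}(\Pi_{v^{l\to*}},\Pi_{v^{l\to w}}).$$

Fix $v$, and let $Q=P_v^{\otimes m}$. If $v_l=*$, the density of $P_{v^{l\to w}}^{\otimes m}$ with respect to $Q$ is
$$L_{l,w}=\prod_{j=1}^m\big(1+\eta z_l^{(j)}Z(w,u_j)\big).$$
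When $v_l=v_{l'}=*$, we have
$$\mathbb E_QL_{l,w}L_{l',w'}=\big(1+\eta^2\,\mathbb 1\{l=l',\,w=w'\}\big)^m.$$
Hence Lemma 2 applies with $\gamma=(1+\eta^2)^m-1\le2m\eta^2$.

Now let $l$ and $w$ be uniform and independent of $v$. Since $\delta(v,l,w)$ does not depend on $v_l$,
$$\mathbb E\,\delta(v,l,w)^2=\frac2{q^2}\,\mathbb E_v\sum_{l:v_l=*}\sum_w\delta(v,l,w)^2\le\frac{72\,nm\epsilon^2\eta^2}{q^2}\le0.045.$$
Therefore $\mathbb E\,\delta(v,l,w)\le0.22$.

**Conclusion.** The variable $|\hat\theta(l,w)|$ lies in $[0,1]$, and its average over $w$ is at most $1/q$. The law $\Pi_{v^{l\to*}}$ does not depend on $w$. Changing measure to this law gives
$$\mathbb E\,\frac1q\sum_l\hat\theta(l,v_l)\le\frac12\,\mathbb E_{v,l,w}\,\mathbb E_{\Pi_{v^{l\to w}}}|\hat\theta(l,w)|\le\frac12\Big(\frac1q+0.22\Big)\le0.14.$$
By (9) and (10), the expected excess loss measured with $f_\theta$ is at least $\eta/4$. By (7), the true expected excess loss is at least $\eta/4-2\tau$. This holds on average over $v$, and hence for some $v$. Substituting $q\ge d^{10/19}/8$ completes both proofs. ∎

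*Proof of Theorem 2.* We use four lemmas, proved in Appendix C.

**Lemma 3.** *The quantities $\rho_j$ have the following properties.*

*(a) $\mathcal R_0(k)\ge\rho_k/8$.*

*(b) If $j\ge k$, then $\rho_j\le2\rho_k$. If $j\le k$, then $\sqrt j\rho_j\le2\sqrt k\rho_k$.*

*(c) For any distribution on $K$, the empirical mean of $j$ samples has expected error at most $2\rho_j$. In particular, if $G'\subset K$, every point of $\operatorname{conv}G'$ is within $2\rho_j$ of an average of $j$ points of $G'$.*

**Lemma 4.** *Every $x\in K$ satisfies $|S^{-1/2}x|\le1$.*

**Lemma 5.** *Suppose that $n\epsilon^2\ge C(d+\Lambda)\log m$. Algorithm 1 is $\epsilon$-private. Except with probability $2/(nm)$, its output equals the average of $\Psi$ over all $nm$ samples plus $\nu g$, where $g$ is independent of the data.*

**Lemma 6.** *Let $y=x+\xi$, where $x$ is within $\|\cdot\|'$-distance $t$ of $\mathcal L$, and $|\langle\phi,\xi\rangle|\le1$ for all $\phi\in\Phi$. Then $\mathsf{Select}(y,\mathcal L,\|\cdot\|')$ is within $\|\cdot\|'$-distance $3t+2$ of $x$.*

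By Lemma 4 and the maximality of $G$, both feature maps in Algorithm 2 take values in the unit ball. Privacy follows from Lemma 5.

Since $\rho_k=1$, Lemma 3(a) shows that it suffices to bound the expected error by a constant. We make three reductions.

- Condition (4) implies $nm\ge k$. By Lemma 3, the average $\bar x$ of all samples satisfies $\mathbb E\|\bar x-\mu_P\|\le4$.
- Step 8 at most doubles the error.
- The final error never exceeds $2\rho_1\le4\sqrt k$. We may therefore discard events of probability $O(1/k)$, including the exceptional event of Lemma 5.

It remains to bound $\|\tilde\mu-\bar x\|$.

**The case $k\ge\sqrt d$.** Here $k+d\le2k\sqrt d$, so (4) gives $N\ge(C/2)\,d(k+d)\log(2d)$. The noise $\nu S^{1/2}g$ has the law of $\nu\sum_jg_je_j$. Conditioning on the absolute values $|g_j|$ and applying Lemma 3(b), we get
$$\nu\,\mathbb E\Big\|\sum_jg_je_j\Big\|\le\nu\,\mathbb E\max_j|g_j|\cdot2d\rho_{2d}\le C\nu\sqrt{d(k+d)\log(2d)}.$$
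By (6), this is $O(1)$.

**The case $k<\sqrt d$.** Put $M=k\sqrt d\log(2d)$. By (4) and (6), we may assume $\nu^2\le1/(C_1dM)$, where $C_1$ is as large a constant as we wish.

Let $\bar\pi$ be the average of $\pi(x)$ over all samples. By Lemma 5,
$$y=\bar\pi+\xi,\qquad y'=\bar x-\bar\pi+\sqrt2\,g,\qquad\xi\sim\mathcal N(0,2\nu^2S).$$
The noise in $y'$ has expected norm $\sqrt2$ by (5). We show that $\|\ell_1+\ell_2-\bar\pi\|\le74$ with probability at least $1-1/k$.

Let $\Phi_1$ and $\Phi_2$ be the sets of functionals used in steps 6 and 7. Both are fixed before any data are seen. Sudakov's inequality states that a $t$-separated set $G$ satisfies $t\sqrt{\log|G|}\le C\,\mathbb E\max_{x\in G}\langle g,x\rangle$; see [21]. Combining it with (5) and $\rho_1\le2\sqrt k$ gives
$$\log|\Phi_1|\le2k\log|G|\le C\nu^2k^2d^2\log^2(2d)=C\nu^2dM^2\le M.$$
Since $k<\sqrt d$, we also have
$$\log|\Phi_2|\le2k\log(4d)\le4M/k.$$

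For any $\phi$, the variance of $\langle\phi,\xi\rangle$ equals $4d\nu^2\max_{x\in\mathcal E}\langle\phi,x\rangle^2$. For $\phi\in\Phi_1$, the maximum is at most $1$. For $\phi\in\Phi_2$, it is at most $4k$, because Cauchy–Schwarz gives
$$\mathcal E\subset\operatorname{conv}\{\pm e_j\}\subset K.$$
Hence the probability that $|\langle\phi,\xi\rangle|>1$ for some $\phi\in\Phi_1\cup\Phi_2$ is at most
$$2\exp\Big(M-\frac{C_1M}8\Big)+2\exp\Big(\frac{4M}k-\frac{C_1M}{32k}\Big).$$
As $M/k\ge\log(2k)$, this is at most $1/k$ for large $C_1$. Assume that this event does not occur.

By Lemma 3(c), $\bar\pi$ is within distance $2$ of $\mathcal L_1$ in $\|\cdot\|$, and hence also in $\|\cdot\|_{\mathcal E}$. Lemma 6 gives $\|\bar\pi-\ell_1\|_{\mathcal E}\le8$. Thus $\bar\pi-\ell_1$ is within $\|\cdot\|$-distance $8$ of the set $8\mathcal E$.

By Lemma 3(c) again, every point of $8\mathcal E$ is within distance $16$ of $\mathcal L_2$. A second application of Lemma 6, with $t=24$, gives $\|\bar\pi-\ell_1-\ell_2\|\le74$. ∎

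## References

[1] A. M. Girgis, D. Data, and S. Diggavi, "Distributed user-level private mean estimation," in *ISIT*, 2022.

[2] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[3] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *COLT*, 2019.

[4] J. Acharya, Y. Liu, and Z. Sun, "Discrete distribution estimation under user-level local differential privacy," in *AISTATS*, 2023.

[5] A. Kent, T. B. Berrett, and Y. Yu, "Rate optimality and phase transition for user-level local differential privacy," arXiv:2405.11923.

[6] P. Zhao *et al.*, "Learning with user-level local differential privacy," arXiv:2405.17079.

[7] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," in *SODA*, 2017.

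[8] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *STOC*, 2013.

[9] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *STOC*, 2020.

[10] J. Li, A. Nikolov, I. Razenshteyn, and E. Waingarten, "On mean estimation for general norms with statistical queries," in *COLT*, 2019.

[11] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *STOC*, 2017.

[12] Y. Malykhin, "Matrix and tensor rigidity and $L_p$-approximation," *J. Complexity*, 2022.

[13] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[14] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," in *NeurIPS*, 2023.

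[15] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *STOC*, 2016.

[16] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *FOCS*, 2019.

[17] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke, "Towards instance-optimal private query release," in *SODA*, 2019.

[18] S. Biswas, Y. Dong, G. Kamath, and J. Ullman, "CoinPress: Practical private mean and covariance estimation," in *NeurIPS*, 2020.

[19] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, 1985.

[20] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[21] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

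[22] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," in *COLT*, 2019.

## Appendix A: Proof of Lemma 1

Let $W=\{w\in\{\pm1\}^b:w_1=1\}$ and $\varphi=\pi/4$. Define
$$Z(w,u)=\sqrt2\cos(\varphi\langle w,u\rangle).$$
The entries are $\pm1$ because $\langle w,u\rangle$ is odd.

An even function has the same average over $W$ as over the whole cube. Therefore
$$\mathbb E_u\,Z(w,u)Z(w',u)=\prod_{i=1}^b\cos\big(\varphi(w_i-w_i')\big)+\prod_{i=1}^b\cos\big(\varphi(w_i+w_i')\big).$$
The first product equals $\mathbb 1\{w=w'\}$. The second vanishes because $w_1=w_1'=1$. So the rows of $Z$ are orthogonal.

Let $s=\sigma_1+\dots+\sigma_b$, and consider the entire function of $\zeta$
$$H(\zeta,s)=\exp\Big(\mathrm i\varphi\zeta s+\frac{\varphi^2b}4(\zeta^2-1)\Big)=\sum_{j\ge0}p_j(s)\,\zeta^j.$$
Each $p_j$ is a polynomial of degree at most $j$, and its real part is even. Also, $\operatorname{Re}H(1,s)=\cos(\varphi s)$.

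For $\zeta=x+\mathrm iy$, the inequality $\cosh t\le e^{t^2/2}$ gives
$$\mathbb E|H(\zeta,s)|=\cosh(\varphi y)^b\,e^{\varphi^2b(x^2-y^2-1)/4}\le e^{\varphi^2b(|\zeta|^2-1)/4}.$$
Cauchy's formula on the circle $|\zeta|^2=1.01$ now yields
$$\mathbb E|p_j(s)|\le1.01^{-j/2}e^{\pi^2b/6400}.$$

Put $p=\sqrt2\operatorname{Re}\sum_{j\le5b/16}p_j$. Summing the remaining terms gives
$$\mathbb E\big|p(s)-\sqrt2\cos(\varphi s)\big|\le\frac{\sqrt2}{1-1.01^{-1/2}}\exp\Big(b\Big[\frac{\pi^2}{6400}-\frac5{32}\log1.01\Big]\Big)\le300\,e^{-10^{-5}b}.$$
The last step uses $\pi^2/6400<0.001543$ and $\frac5{32}\log1.01>0.001554$.

Set $A(w,u)=p(\langle w,u\rangle)$. For fixed $u$ and uniform $w\in W$, the variable $|\langle w,u\rangle|$ has the law of $|s|$. Since $p$ is even, (2) follows.

Every column of $A$ is a multilinear polynomial in $w$ of degree at most $5b/16$. With $h_2$ the binary entropy in bits, $h_2(5/16)<0.897$, and so
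$$\operatorname{rank}A\le\sum_{j\le5b/16}\binom bj\le2^{h_2(5/16)\,b}\le2^{0.9b}.\qquad∎$$

## Appendix B: Proof of Lemma 2

Group the conditional densities of the messages by speaker, and absorb the server's factors into the dominating measure. Given datasets $s_1,\dots,s_n$, the transcript then has a density of the form $\prod_i\psi_i(s_i,t)$. For $\Pi$-almost every $t$, define
$$h_i(s,t)=\frac{\psi_i(s,t)}{\mathbb E_{s'\sim Q}\,\psi_i(s',t)},\qquad c_{ij}(t)=\mathbb E_{s\sim Q}\big[(h_i(s,t)-1)(L_j(s)-1)\big].$$

Suppose that the users in a set $I$ draw their datasets from $L_jQ$, and the others draw from $Q$. Since $Q$ has full support, the resulting transcript law is absolutely continuous with respect to $\Pi$. Its density is $\prod_{i\in I}(1+c_{ij})$, which must have mean $1$ under $\Pi$. Taking $|I|=1$ and $|I|=2$ shows that, for fixed $j$, the variables $c_{ij}$ are centered and uncorrelated.

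Any numbers $c_i\ge-1$ satisfy
$$\Big(1-\prod_i(1+c_i)\Big)_+\le\Big|\sum_ic_i\Big|+2\Big(\sum_ic_i^2\Big)^{1/2}.$$
Indeed, if $\sum_ic_i^2>1/4$, the right side exceeds $1$. Otherwise, use $1-x\le-\log x$ together with $\log(1+c)\ge c-c^2$ for $|c|\le1/2$. Taking expectations under $\Pi$ gives
$$\mathrm{TV}(\Pi,\Pi_j)^2\le9\sum_i\mathbb E_\Pi\,c_{ij}^2. \tag{11}$$

By Bessel's inequality,
$$\sum_jc_{ij}(t)^2\le\gamma\,\mathbb E_{s\sim Q}(h_i(s,t)-1)^2.$$
The function $h_i(s,\cdot)$ is the density, with respect to $\Pi$, of the transcript law conditioned on $s_i=s$. Privacy at Rényi order $2$ and joint convexity of the $\chi^2$-divergence give
$$\mathbb E_\Pi(h_i(s,t)-1)^2\le e^{\epsilon^2}-1\le2\epsilon^2$$
for every $s$. Summing (11) over $j$ proves the lemma. ∎

## Appendix C: Remaining Details in the Proof of Theorem 2

*Proof of Lemma 3.* (a) By convexity and symmetry, the maximum defining $\rho_k$ is attained at points $x_1,\dots,x_k\in\mathcal X$. Put $x_{k+1}=\dots=x_{2k}=0$. For uniform $\sigma\in\{\pm1\}^{2k}$, let $P_\sigma$ draw an index $j\in[2k]$ uniformly, and return $x_j$ if $\sigma_j=1$ and $0$ otherwise. Its mean is $\frac1{4k}\sum_j(1+\sigma_j)x_j$.

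Reveal the $k$ drawn indices and their signs to the estimator, and let $U$ be the set of undrawn indices. A symmetric random vector $Y$ satisfies $\mathbb E\|Y-x\|\ge\mathbb E\|Y\|$ for every fixed $x$. The risk is therefore at least
$$\frac1{4k}\,\mathbb E\Big\|\sum_{j\in U}\sigma_jx_j\Big\|.$$
Each index lies in $U$ with probability $(1-\frac1{2k})^k\ge1/2$, and $U$ is independent of $\sigma$. Jensen's inequality over $U$ gives the lower bound $\rho_k/8$.

(b) The sequence $j\rho_j$ is nondecreasing and subadditive. For $j\ge k$, this gives $j\rho_j\le\lceil j/k\rceil k\rho_k\le2j\rho_k$.

For $j\le k$, repeat each maximizer for $\rho_j$ exactly $t=\lfloor k/j\rfloor$ times, and pad with zeros. Jensen's and Khintchine's inequalities give
$$k\rho_k\ge\mathbb E|\sigma_1+\dots+\sigma_t|\cdot j\rho_j\ge\sqrt{t/2}\;j\rho_j\ge\tfrac12\sqrt{kj}\,\rho_j.$$

(c) The first statement is the symmetrization inequality. For the second, apply it to a distribution on $G'$ with the given mean. ∎

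*Proof of Lemma 4.* This is an exchange argument from optimal design; see [22]. The matrix $S$ is invertible because $K$ spans the space.

Let $S'=S+xx^\top$. The $2d+1$ numbers $v^\top S'^{-1}v$, for $v=e_1,\dots,e_{2d},x$, sum to $d$. Subtracting $vv^\top$ from $S'$ multiplies its determinant by $1-v^\top S'^{-1}v$. By maximality of $\det S$, the smallest of these numbers occurs at $v=x$. With $t=x^\top S^{-1}x$, we obtain
$$\frac t{1+t}=x^\top S'^{-1}x\le\frac d{2d+1}<\frac12.$$
Hence $t\le1$. ∎

*Proof of Lemma 5.* Round $j$ is $\epsilon_j$-private, and $\sum_j\epsilon_j^2\le\epsilon^2$. This proves privacy.

Let $\tau_0=3\sqrt{\Lambda/m}$. We have $\mathbb E|y_i-\mathbb Ey_i|\le1/\sqrt m$, and changing one sample moves $y_i$ by at most $2/m$. By McDiarmid's inequality, $|y_i-\mathbb Ey_i|>\tau_0$ has probability at most $e^{-2\Lambda}$. So, except with probability $1/(nm)$, every $y_i$ is within $2\tau_0$ of the average $\bar y$.

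In a round $j<J$, the averaged noise is $2^{1-j}\sqrt{2J}\,g/(\epsilon\sqrt n)$. Except with probability $e^{-2\Lambda}$, we have $|g|\le\sqrt{2d}+2\sqrt\Lambda$. Since $J\le\log m$, the assumption on $n$ then bounds the length of this noise by $2^{-j}/4$. This holds in all $J$ rounds except with probability $1/(nm)$.

On these events, we claim that $|y_i-c_j|\le2^{-j}$ for all $i$ and all $j\le J$. The claim holds for $j=0$. If it holds for some $j<J$, the projections in round $j$ change nothing. Since $2^{-j}>8\tau_0$,
$$|y_i-c_{j+1}|\le2\tau_0+2^{-j}/4\le2^{-j-1}.$$
The projections in round $J$ therefore change nothing either, and the output is $\bar y+\nu g$. ∎

*Proof of Lemma 6.* Choose $\ell^*\in\mathcal L$ with $\|x-\ell^*\|'\le t$. Its score $\max_{\phi\in\Phi}|\langle\phi,y-\ell^*\rangle|$ is at most $t+1$. The selected point $\ell$ has no larger score. Applying the functional attached to the pair $(\ell,\ell^*)$ gives $\|\ell-\ell^*\|'\le2t+2$, and hence $\|\ell-x\|'\le3t+2$. ∎
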